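# A Guarded Surrogate Constraint Splitting Method for Quadratic Signal Recovery Without Bounded Subdifferentials

Claude

*Autonomous unpublished manuscript*

Abstract—**The block-iterative surrogate constraint splitting method of Combettes minimizes a strongly convex quadratic function over a consistent countable system of continuous convex inequalities in a Hilbert space. Its convergence theorem assumes that the subdifferentials of the constraints are bounded on a level set of the objective. It is shown that this assumption cannot be deleted, even for two constraints. A guard is then introduced, which temporarily skips slightly violated constraints and stores no additional signal. The guarded method converges strongly to the solution under the remaining assumptions, and its convergence theorem contains the original one. In its strictest setting, it requires only that each constraint be examined infinitely often. Finally, for finitely many constraints whose intersection has nonempty interior, the unmodified method is shown to converge strongly for all blocks and weights. Its limit is the solution if the weights satisfy a divergence condition.**

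## I. INTRODUCTION

Many signal recovery problems call for the signal in a Hilbert space $\mathcal H$ that is best in a least-squares sense among those meeting a family of convex constraints. The formulation adopted in [7] is

$$\text{minimize } J\colon x\mapsto\sum_{j=1}^p\alpha_j\|L_jx-r_j\|_j^2\quad\text{over}\quad S=\bigcap_{i\in I}S_i,\tag{1}$$

where $S_i=\{x\in\mathcal H\mid f_i(x)\le0\}$. The algorithm of [7] linearizes a block of constraints, merges the linearizations into one half-space, and minimizes $J$ over the intersection of two half-spaces. Its iterates converge strongly to the solution under three conditions [7, Thm. 16]: each constraint is used at bounded intervals, a longest step in each block receives a weight bounded away from zero, and the subdifferentials $\partial f_i$ are bounded on a level set of $J$.

The first two conditions are in the hands of the user. The third restricts the problem. It is automatic in finite dimensions, but in infinite dimensions continuous convex functions such as $(x_k)_{k\ge1}\mapsto\sum_k kx_k^{2k}-1$ on $\ell^2$ are unbounded on bounded sets. A badly violated constraint can then produce an arbitrarily short step, and the usual convergence argument breaks down. The closest remedy known to us [3] retains all past half-spaces, so that its subproblems grow without bound.

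We show that two half-spaces suffice. For consistent problems with continuous convex constraints, our results are the following.

- A guarded form of the algorithm converges strongly to the solution without the third condition (Theorem 8). This theorem contains [7, Thm. 16]. With the strictest guard, the first two conditions reduce to examining each constraint infinitely often.
- If $I$ is finite and $\operatorname{int}S\ne\emptyset$, the unmodified algorithm converges strongly without any of the three conditions, and a divergence condition on the weights makes the limit optimal (Theorem 9). The same theorem covers two further situations, including that of a single constraint.
- With two constraints, the unmodified algorithm can fail under the first two conditions (Proposition 10).

Section II fixes notation and assumptions, and Section III recalls earlier work. The guarded method is developed in Section IV. Section V deals with the unmodified method, and Section VI concludes. All proofs are in the Appendix.

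## II. NOTATION, ASSUMPTIONS, AND MATHEMATICAL BACKGROUND

### A. Notation

$\mathcal H$ is a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. The closed ball of center $y$ and radius $\eta$ is $B(y;\eta)$, and $d_C$ is the distance to a set $C$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. Cluster points are understood sequentially. An intersection over an empty index set equals $\mathcal H$.

A finite family $(S_i)_{i\in I'}$ with intersection $C\neq\emptyset$ is *boundedly regular* [2] if $d_C(y_n)\to0$ for every bounded sequence such that $d_{S_i}(y_n)\to0$ for all $i\in I'$. A single set is an example, as is a finite family of closed half-spaces.

### B. Subgradients

A continuous convex function $f\colon\mathcal H\to\mathbb R$ is weakly lower semicontinuous and has a subgradient at every point. Each point has a neighborhood on which $f$ and $\partial f$ are bounded [5]. If $f(x)>0$ and $f$ takes a nonpositive value, then $0\notin\partial f(x)$.

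### C. Assumptions

The following hold throughout.

**Assumption 1** *Each $L_j$ is a bounded linear operator from $\mathcal H$ to a real Hilbert space $\mathcal H_j$, $r_j\in\mathcal H_j$, $\alpha_j>0$, and $L_1$ has a bounded left inverse.*

**Assumption 2** *$I$ is finite or countable, each $f_i\colon\mathcal H\to\mathbb R$ is convex and continuous, and $S\ne\emptyset$.*

## III. EXISTING SOLUTION METHODS

### A. Equivalent best approximation problem

Let $R=\sum_j\alpha_jL_j^*L_j$. By [7, Props. 2 and 5], $R$ is boundedly invertible, and $\langle x\mid y\rangle_R=\langle Rx\mid y\rangle$ is a scalar product whose norm $\|\cdot\|_R$ is equivalent to $\|\cdot\|$. Moreover, $J$ differs from $\|\cdot-r\|_R^2$ by a constant, where $r=R^{-1}\sum_j\alpha_jL_j^*r_j$. Hence (1) has a unique solution $\overline x$. We put $\Delta=\|\overline x-r\|_R$.

Scaling $J$ affects neither $\overline x$ nor the algorithms below. We therefore assume that $\|R^{-1}\|=1$, so that $\|x\|\le\|x\|_R\le\|Rx\|$.

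### B. Surrogate constraint splitting

**Algorithm 3** [7, Algorithm 14] *Fix $\varepsilon\in\,]0,1[$ and set $x_0=r$. Iteration $n$ is as follows.*

① *Choose a nonempty finite block $I_n\subset I$.*

② *Choose $\kappa_n\in[\varepsilon,1]$ and nonnegative weights $(\omega_{i,n})_{i\in I_n}$ with sum $1$. For $i\in I_n$, set $d_{i,n}=0$ if $f_i(x_n)\le0$. Otherwise, take $t_{i,n}\in\partial f_i(x_n)$ and set*

$$d_{i,n}=\frac{f_i(x_n)}{\|t_{i,n}\|},\quad a_{i,n}=-\frac{t_{i,n}}{\|t_{i,n}\|},\quad g_{i,n}(y)=\langle a_{i,n}\mid y-x_n\rangle-\kappa_nd_{i,n}.$$

③ *Set $V_n=\{i\in I_n\mid\omega_{i,n}d_{i,n}>0\}$ and $s_n(y)=\langle x_n-r\mid y-x_n\rangle_R$. Let $x_{n+1}$ minimize $J$ over $D_n\cap H_n$, where*

$$D_n=\{y\mid s_n(y)\ge0\},\qquad H_n=\Big\{y\ \Big|\ \sum_{i\in V_n}\omega_{i,n}d_{i,n}g_{i,n}(y)\ge0\Big\}.$$

The subgradient projection of $x_n$ onto a violated set $S_i$ is $x_n+d_{i,n}a_{i,n}$. Thus $H_n$ is the half-space [7, Eq. (23)], with $\kappa_n$ equal to the ratio $\lambda_n/L_n$ of that paper. Step ③ has a closed form [7, Lemma 11]. If $V_n=\emptyset$, then $x_{n+1}=x_n$ and we call the iteration *idle*.

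**Assumption 4** [7, Assumption 15]

i) *Each $i\in I$ belongs to at least one of any $M_i$ consecutive blocks, for some integer $M_i\geq1$.*

ii) *There is $\delta>0$ such that, for every $n$, some $j\in I_n$ satisfies $d_{j,n}=\max_{i\in I_n}d_{i,n}$ and $\omega_{j,n}\ge\delta$.*

iii) *For some $z\in S$, each $\partial f_i$ is bounded on $\{x\mid J(x)\le J(z)\}$.*

**Theorem 5** [7, Thm. 16] *Under Assumption 4, every sequence generated by Algorithm 3 converges strongly to $\overline x$.*

### C. Related work

The two-half-space construction is due to Haugazeau [11], and general frameworks for it appear in [4] and [6]. Pang [16] obtained an $O(1/n)$ rate for the objective in finite dimensions under a linear error bound. Madariaga [15] recently proved almost sure strong convergence for randomly selected blocks of operators that satisfy a demiclosedness condition.

For subgradient projections, demiclosedness is normally derived from a condition such as Assumption 4iii), and it can fail otherwise. Bauschke, Chen, and Wang [3] dispensed with it by projecting onto the intersection of all the half-spaces generated so far. We know of no published result that removes Assumption 4iii) while retaining only two half-spaces.

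## IV. PROPOSED GUARDED ALGORITHM

### A. Geometrical construction

Consider a constraint that is violated by more than $\tau>0$ and yet produces a very short step. Its subgradient is then very large. Since $f_i$ is bounded near the compact segment $[r,\overline x]$, the linearization must contain that whole segment with a fixed margin. Such cuts push the point where the boundary of $D_n$ meets $[r,\overline x]$ toward $r$, in proportion to the length of the step. This can go on for only a finite total length, which leads to the following result.

**Proposition 6** (See Appendix) *Let $(x_n)_{n\ge0}$ be generated by Algorithm 3, possibly with idle iterations inserted. Let $K\subset I$ be finite, let $\tau>0$, and suppose that*

$$(\forall n\ge N)\quad V_n\subset\{i\in K\mid f_i(x_n)>\tau\}.$$

i) *Only finitely many iterations are not idle.*

ii) *Let $\eta>0$ and $F\ge0$ be such that $f_i\le F$ on $B(y;\eta)$ for all $i\in K$ and $y\in[r,\overline x]$. If $\|t_{i,n}\|\le G$ for all $n\ge N$ and $i\in V_n$, then the number of non-idle iterations $n\ge N$ is at most*

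$$1+\frac{G\Delta^2}{\varepsilon\tau\eta}\Big(1+\frac{2F}{\varepsilon\tau}\ln\max\Big\{1,\frac{G\Delta}{\varepsilon\tau}\Big\}\Big).\tag{2}$$

Slightly violated constraints can undo this progress, as Proposition 10 will show. We therefore suspend them for a while whenever a large subgradient is met.

**Algorithm 7** *Fix $\varepsilon\in\,]0,1[$, thresholds $(G_i)_{i\in I}$ in $[0,+\infty[$, nonempty finite sets $K_0\subset K_1\subset\cdots$ with union $I$, and positive tolerances $\tau_k\to0$. Set $x_0=r$ and $k=0$, and start in the plain mode. Iteration $n$ is as follows.*

① *Choose a nonempty finite block $I_n\subset I$.*

② *In the plain mode, take $t_{i,n}\in\partial f_i(x_n)$ for each $i\in I_n$ with $f_i(x_n)>0$. If $\|t_{i,n}\|\le G_i$ for all these indices, compute $x_{n+1}$ from them as in Algorithm 3 and end the iteration. Otherwise, enter the screening mode with $E=\emptyset$ and continue.*

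③ *In the screening mode, set $W_n=\{i\in I_n\cap K_k\mid f_i(x_n)>\tau_k\}$.*

 a) *If $W_n\ne\emptyset$, compute $x_{n+1}$ as in Algorithm 3 with the block $W_n$ and any weights. Reset $E=\emptyset$.*

 b) *If $W_n=\emptyset$, set $x_{n+1}=x_n$ and add $I_n\cap K_k$ to $E$. If now $E=K_k$, increase $k$ by one and return to the plain mode.*

### B. Convergence

**Theorem 8** (See Appendix) *Suppose that one of the following holds.*

i) *The blocks satisfy Assumption 4i), and Assumption 4ii) holds at the iterations that end in Step ②.*

ii) *Every $G_i$ is zero, and every index belongs to infinitely many blocks.*

*Then every sequence generated by Algorithm 7 converges strongly to $\overline x$.*

No constraint qualification is involved, and the functions $f_i$ need only be convex and continuous. Suppose that Assumption 4iii) does hold, and let $G_i$ be the bound it provides for $\partial f_i$. Since $J(x_n)\le J(\overline x)$, the screening mode is never entered, and Algorithm 7 coincides with Algorithm 3. Theorem 5 is therefore a special case of Theorem 8i).

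### C. Implementation

The test in Step ② uses norms that Algorithm 3 computes anyway. The only additional variables are the mode, the counter $k$, and the index set $E$. Each update can be carried out as in [7, Sec. IV-C], with one application of $R$ and one of $R^{-1}$. The constants $\eta$, $F$, and $\Delta$ need not be known.

### D. Discussion

- Skipping constraints that are satisfied within a tolerance is a known device; see [10] for Kaczmarz methods and [13] for block-iterative methods. What is new here is that each screening phase terminates without any bound on the subgradients.
- Estimate (2) is informative in finite dimensions as well. Square summability of the steps bounds the number of updates in a screening phase by $(G\Delta/(\varepsilon\tau))^2$. In (2), the global bound $G$ enters only through $G\ln G$, and $F$ and $\eta$ depend only on the behavior of the constraints near $[r,\overline x]$.
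- Theorem 8 gives no rate for $\|x_n-\overline x\|$ and does not cover inconsistent constraints.

## V. THE UNGUARDED ALGORITHM

### A. Convergence

For $i\in I_n$, let $\omega^*_{i,n}$ be the total weight of the indices $j\in I_n$ with $d_{j,n}\ge d_{i,n}$. For $i\notin I_n$, set $\omega^*_{i,n}=0$.

**Theorem 9** (See Appendix) *Let $I$ be finite and let $(x_n)_{n\ge0}$ be generated by Algorithm 3.*

i) *If $\operatorname{int}S\ne\emptyset$, then $(x_n)_{n\ge0}$ converges strongly, whatever the blocks and weights. The limit is $\overline x$ if*

$$(\forall i\in I)\quad\sum_{n\ge0}\omega^*_{i,n}=+\infty.\tag{3}$$

ii) *Suppose that Assumptions 4i) and 4ii) hold and that $I$ is the disjoint union of $I'$ and $I''$. Suppose also that $f_i=d_{S_i}$ for $i\in I'$, that $(S_i)_{i\in I'}$ is boundedly regular, and that $\bigcap_{i\in I'}S_i$ meets $\operatorname{int}\bigcap_{i\in I''}S_i$. Then $x_n\to\overline x$.*

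iii) *Suppose that, for some $\gamma\in\,]0,1]$, whenever $x_n\notin S$, only indices with $f_i(x_n)\ge\gamma\max_{j\in I}f_j(x_n)$ receive a positive weight. Then $x_n\to\overline x$. In particular, $x_n\to\overline x$ if there is only one constraint.*

Condition (3) holds if $\sum_n\omega_{i,n}=+\infty$ for every $i$, which is the condition of Aharoni and Censor [1] for feasibility problems. It also holds under Assumption 4ii) if every index is used infinitely often.

The qualification in ii) is of the type introduced in [9]. It accommodates, for instance, the nonnegative cone of $L^2$, which is easy to project onto but has empty interior.

Interior points are known to force strong convergence of Fejér monotone sequences [5, Ch. 5], and they yield finite convergence of suitably overrelaxed feasibility methods [14]. Algorithm 3 is not Fejér monotone in general, and the proof of i) relies on a different argument.

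### B. Failure with two constraints

**Proposition 10** (See Appendix) *Let $\mathcal H=\ell^2\times\mathbb R$ and $J=\|\cdot\|^2$. There exist a Lipschitz convex function $f_1$ and a continuous convex function $f_2$, with $S_1\cap\operatorname{int}S_2\ne\emptyset$, such that Algorithm 3, run with $\kappa_n\equiv1$ and the blocks $\{2\},\{1\},\{2\},\{1\},\dots$, generates a sequence that has no strong cluster point and no weak cluster point in $S$.*

Assumptions 4i) and 4ii) hold in this example. Thus Assumption 4iii) can be deleted from Theorem 5 for one constraint, but not for two. The example also shows that the distance functions in Theorem 9ii) cannot be replaced by arbitrary Lipschitz convex functions. The idea of turning slowly through an orthonormal sequence comes from [8] and [12].

## VI. CONCLUSION

For consistent problems with continuous convex constraints, bounded subdifferentials cannot simply be dropped from the convergence theorem of [7]. They become unnecessary once slightly violated constraints are screened, and this costs no additional half-space. For finitely many constraints with a common interior point, they are unnecessary for the original algorithm as well.

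## APPENDIX A – PROOFS

After a translation, we assume that $r=0$. An *orbit* is a sequence generated by Algorithm 3, possibly with idle iterations inserted. Algorithm 7 generates orbits. We shall use the following consequence of Section II-B:

$$\big[\,x_{n_k}\to z,\ \ f_i(z)>0,\ \ i\in I_{n_k}\,\big]\quad\Rightarrow\quad\liminf_k d_{i,n_k}>0.\tag{4}$$

Items ii) and iii) of the next lemma are standard [4], [6]. The identity in iv) drives the rest of the analysis.

**Lemma 11** *Let $(x_n)_{n\ge0}$ be an orbit.*

i) *For $i\in V_n$ and $y\in\mathcal H$, $g_{i,n}(y)\ge-d_{i,n}f_i(y)/f_i(x_n)$. If $f_i\le F$ on $B(y;\eta)$, then $g_{i,n}(y)\ge\eta-Fd_{i,n}/f_i(x_n)$.*

ii) *$S\subset D_n$, $\|x_n\|_R$ increases to a limit $\rho\le\Delta$, and $\sum_n\|x_{n+1}-x_n\|_R^2\le\Delta^2$. If some weak cluster point lies in $S$, then $x_n\to\overline x$.*

iii) *$\|x_{n+1}-x_n\|_R^2\ge\varepsilon^2\sum_{i\in V_n}\omega_{i,n}d_{i,n}^2$. If $V_n\ne\emptyset$, then $\|x_{n+1}-x_n\|_R\ge\varepsilon\min_{i\in V_n}d_{i,n}$.*

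iv) *There exist nonnegative numbers $\beta_n$ and $(\mu_{i,n})_{i\in V_n}$ such that*

$$(\forall y\in\mathcal H)\quad s_{n+1}(y)=\beta_ns_n(y)+\sum_{i\in V_n}\mu_{i,n}g_{i,n}(y).\tag{5}$$

*Moreover, $m_n=\sum_{i\in V_n}\mu_{i,n}$ and $\xi_n=\sum_{i\in V_n}\mu_{i,n}d_{i,n}$ satisfy*

$$\|x_{n+1}-x_n\|_R\le m_n,\qquad\varepsilon\xi_n\le\|x_{n+1}\|_R^2-\|x_n\|_R^2.\tag{6}$$

*In particular, $\sum_n\xi_n<+\infty$.*

*Proof:* i): Divide $f_i(y)\ge f_i(x_n)+\langle t_{i,n}\mid y-x_n\rangle$ by $\|t_{i,n}\|$ and use $\kappa_n\le1$. For the second claim, apply the first at $y-\eta a_{i,n}$.

ii): By i), $S\subset H_n$. We have $D_0=\mathcal H$, and the characterization of projections gives $D_n\cap H_n\subset D_{n+1}$. By induction, the orbit is well defined and $S\subset D_n$. Now

$$(\forall y\in\mathcal H)\quad\|y-x_n\|_R^2=\|y\|_R^2-\|x_n\|_R^2-2s_n(y).\tag{7}$$

Taking $y=x_{n+1}$ and $y=\overline x$, both of which lie in $D_n$, gives the stated bounds and $\|x_n-\overline x\|_R^2\le\Delta^2-\|x_n\|_R^2$. If $z\in S$ is a weak cluster point, then $\Delta\le\|z\|_R\le\rho$, and so $x_n\to\overline x$.

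iii): Assume $V_n\ne\emptyset$. Since $x_{n+1}\in H_n$,

$$\varepsilon\sum_{i\in V_n}\omega_{i,n}d_{i,n}^2\le\|x_{n+1}-x_n\|_R\sum_{i\in V_n}\omega_{i,n}d_{i,n}.$$

The second claim follows at once, and the first follows by Cauchy–Schwarz.

iv): If $V_n=\emptyset$, take $\beta_n=1$. Otherwise, $x_{n+1}$ minimizes $\|\cdot\|_R^2/2$ under two affine inequalities, so it admits multipliers $\beta_n,\beta_n'\ge0$. With $\mu_{i,n}=\beta_n'\omega_{i,n}d_{i,n}$, the optimality conditions read

$$Rx_{n+1}=\beta_nRx_n+\sum_{i\in V_n}\mu_{i,n}a_{i,n},\qquad\beta_ns_n(x_{n+1})=0=\sum_{i\in V_n}\mu_{i,n}g_{i,n}(x_{n+1}).$$

Both sides of (5) are affine, have the same gradient, and vanish at $x_{n+1}$. They are therefore equal.

At $y=x_n$, (5) gives $\kappa_n\xi_n=\langle x_{n+1}\mid x_{n+1}-x_n\rangle_R$. Since $s_n(x_{n+1})\ge0$, it follows that

$$\|x_{n+1}-x_n\|_R^2\le\kappa_n\xi_n\le\|x_{n+1}\|_R^2-\|x_n\|_R^2.$$

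Finally, the last optimality condition gives $\kappa_n\xi_n=\sum_i\mu_{i,n}\langle a_{i,n}\mid x_{n+1}-x_n\rangle\le m_n\|x_{n+1}-x_n\|_R$. This proves (6). ∎

**Proof of Proposition 6:** Constants $\eta$ and $F$ as in ii) always exist, because $K$ is finite, $[0,\overline x]$ is compact, and the $f_i$ are locally bounded. We may assume that some iteration $n\geq N$ is not idle. Let $l-1$ be the first one. Then $x_n\ne0$ for $n\ge l$. Since $\overline x\in D_n$, we have $\|x_n\|_R^2\le\langle x_n\mid\overline x\rangle_R\le\Delta^2$, and hence

$$\theta_n=\frac{\|x_n\|_R^2}{\langle x_n\mid\overline x\rangle_R}\in\,]0,1]\qquad(n\ge l).$$

The point $\theta_n\overline x$ lies in $[0,\overline x]$ and satisfies $s_n(\theta_n\overline x)=0$. Evaluating (5) at this point and using Lemma 11i), we get

$$(\theta_n-\theta_{n+1})\langle x_{n+1}\mid\overline x\rangle_R=s_{n+1}(\theta_n\overline x)\ge\eta m_n-\frac F\tau\xi_n.$$

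Division by $\langle x_{n+1}\mid\overline x\rangle_R$ and (6) yield

$$\theta_n-\theta_{n+1}\ge\frac{\eta m_n}{\Delta^2}-\frac F{\varepsilon\tau}\Big(1-\frac{\|x_n\|_R^2}{\|x_{n+1}\|_R^2}\Big).$$

Summing, and using $1-u\le-\ln u$ and (6), we obtain

$$\sum_{n\ge l}\|x_{n+1}-x_n\|_R\le\frac{\Delta^2}\eta\Big(1+\frac{2F}{\varepsilon\tau}\ln\frac\Delta{\|x_l\|_R}\Big).\tag{8}$$

i): By (8), the orbit converges strongly. The subdifferentials $(\partial f_i)_{i\in K}$ are bounded near its limit, say by $G'$. By Lemma 11iii), every sufficiently late non-idle step has length at least $\varepsilon\tau/G'$. There can be only finitely many such steps.

ii): Every non-idle step with $n\geq N$ has length at least $\varepsilon\tau/G$. In particular, $\|x_l\|_R\ge\|x_l-x_{l-1}\|_R\ge\varepsilon\tau/G$ by (7). Now (2) follows from (8). ∎

**Proof of Theorem 8:** In both cases, each index belongs to infinitely many blocks. Suppose that some screening phase never ends. By Proposition 6i), with $K=K_k$ and $\tau=\tau_k$, we have $W_n=\emptyset$ for all large $n$. From then on $E$ is never reset, so it eventually equals $K_k$, a contradiction. Thus every phase ends.

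Since $E$ is emptied at each update, the iterate $x_{n_k}$ that closes phase $k$ satisfies $f_i(x_{n_k})\le\tau_k$ for all $i\in K_k$. If there are infinitely many phases, weak lower semicontinuity places every weak cluster point of $(x_{n_k})_k$ in $S$, and Lemma 11ii) concludes.

Otherwise, all late iterations end in Step ②. In case ii), no late block contains a violated constraint. The orbit is then eventually constant and its final value lies in $S$, so Lemma 11ii) applies.

In case i), Lemma 11ii)–iii) and Assumption 4ii) give $\max_{i\in I_n}d_{i,n}\to0$. Let $x_{n_j}\rightharpoonup z$ and $i\in I$. Choose $n_j'\in[n_j,n_j+M_i-1]$ with $i\in I_{n_j'}$. Since the steps tend to zero, $x_{n_j'}\rightharpoonup z$. For large $j$, $f_i(x_{n_j'})\le G_id_{i,n_j'}\to0$. Hence $z\in S$, and Lemma 11ii) applies again. ∎

**Lemma 12** *Let $I$ be finite and be the disjoint union of $I'$ and $I''$, and set $C=\bigcap_{i\in I'}S_i$. Let $c\in C$ and $\eta>0$ satisfy $B(c;\eta)\subset\bigcap_{i\in I''}S_i$. Then every orbit such that $d_C(x_n)\to0$ and $\liminf_n s_n(c)>0$ converges strongly.*

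*Proof:* We consider only indices $n$ so large that $b_n=s_n(c)$ lies in a fixed interval $[b_-,b_+]\subset\,]0,+\infty[$. Set

$$m_n''=\sum_{i\in V_n\cap I''}\mu_{i,n},\qquad Q_n(y)=\max\{0,-s_n(y)/b_n\}.$$

By (7),

$$\|x_n-y\|_R^2\le2b_+Q_n(y)+\|y\|_R^2-\|x_n\|_R^2.\tag{9}$$

Lemma 11i) gives $g_{i,n}(c)\ge0$ for $i\in V_n\cap I'$ and $g_{i,n}(c)\ge\eta$ for $i\in V_n\cap I''$. Hence (5) at $c$ gives $0\le\beta_nb_n\le b_{n+1}-\eta m_n''$.

Suppose that $\sum_i\mu_{i,n}g_{i,n}(y)\ge-\zeta$, where $\zeta\ge0$. Then (5) at $y$ gives $-s_{n+1}(y)\le\beta_nb_nQ_n(y)+\zeta$, and therefore

$$Q_{n+1}(y)\le\Big(1-\frac{\eta m_n''}{b_+}\Big)Q_n(y)+\frac\zeta{b_-}.\tag{10}$$

For $z\in\mathcal H$, define

$$U_z=\{x\mid f_i(x)>f_i(z)/2\ \text{ for every }i\in I\text{ with }f_i(z)>0\}.$$

As $I$ is finite, $U_z$ is a weakly open neighborhood of $z$. If $x_n\in U_z$, Lemma 11i) gives $g_{i,n}(z)\ge-2d_{i,n}$ for all $i\in V_n$. Thus

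$$x_n\in U_z\quad\Rightarrow\quad Q_{n+1}(z)\le\Big(1-\frac{\eta m_n''}{b_+}\Big)Q_n(z)+\frac{2\xi_n}{b_-}.\tag{11}$$

*Step 1: a strong cluster point $z$ is the limit.* We have $\|z\|_R=\rho$, and $Q_n(z)\to0$ along a subsequence. Let $\nu>0$ be so small that $U_z$ contains the closed $\|\cdot\|_R$-ball of center $z$ and radius $\nu$. Choose $l$ such that

$$2b_+\Big(Q_l(z)+\frac2{b_-}\sum_{n\ge l}\xi_n\Big)+\rho^2-\|x_l\|_R^2\le\nu^2.$$

By (9), (11), and induction, $x_n$ lies in that ball for all $n\ge l$. As $\nu$ can be arbitrarily small, $x_n\to z$.

It remains to exclude the case in which there is no strong cluster point. Assume from now on that this case occurs.

*Step 2: an extremal weak cluster point.* Let $\Omega$ be the set of weak cluster points. It is nonempty and weakly compact, since the orbit lies in a ball of a separable closed subspace, on which the weak topology is compact and metrizable. For $y\in\Omega$, we have $\|y\|_R<\rho$ and

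$$b(y):=\langle y\mid c\rangle_R-\rho^2\in[b_-,b_+].$$

The function $\Phi(y)=(\rho^2-\|y\|_R^2)/b(y)^2$ is weakly upper semicontinuous on $\Omega$. Let $z$ maximize it, let $x_{n_k}\rightharpoonup z$, and put $q=(\rho^2-\|z\|_R^2)/b(z)>0$. Then $Q_{n_k}(z)\to q$. We shall find a point with a larger value of $\Phi$ by going backward along the orbit.

Choose $T_0>0$ with the following two properties.

- Every tail of the orbit contains two points at $\|\cdot\|_R$-distance at least $2T_0$. This is possible because the orbit is not Cauchy.
- For large $k$, $U_z$ contains the closed $\|\cdot\|_R$-ball of center $x_{n_k}$ and radius $2T_0$. This is possible because $U_z$ contains a basic weak neighborhood of $z$ and $x_{n_k}\rightharpoonup z$.

Fix $T\in\,]0,T_0]$, and let $l_k$ be the largest $l<n_k$ with $\|x_l-x_{n_k}\|_R\ge T$. By the first property, $l_k$ exists for large $k$ and $l_k\to+\infty$. Since the steps tend to zero, $\|x_{l_k}-x_{n_k}\|_R\to T$. By the second property, for large $k$, $x_n\in U_z$ whenever $l_k\le n\le n_k$.

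*Step 3: a lower bound on $\sigma_k=\sum_{n=l_k}^{n_k-1}m_n''$.* Take $y_k\in C$ with $y_k-x_{l_k}\to0$. For large $k$ and $l_k\le n<n_k$, we have $\|x_n-y_k\|\le3T$. Hence $g_{i,n}(y_k)\ge-3T-d_{i,n}$ for $i\in V_n\cap I''$, while $g_{i,n}(y_k)\ge0$ for $i\in V_n\cap I'$. Applying (10) with $\zeta=3Tm_n''+\xi_n$ gives

$$Q_{n_k}(y_k)\le Q_{l_k}(y_k)+\frac1{b_-}\Big(3T\sigma_k+\sum_{n\ge l_k}\xi_n\Big).$$

Here $Q_{l_k}(y_k)\to0$, $\|y_k\|_R\to\rho$, and $\|x_{n_k}-y_k\|_R\to T$. It follows from (9) that

$$\liminf_k\sigma_k\ge\frac{b_-T}{6b_+}.\tag{12}$$

*Step 4: the contradiction.* By (11), for large $k$ and $l_k\le n\le n_k$,

$$Q_n(z)\ge Q_{n_k}(z)-\frac2{b_-}\sum_{j\ge l_k}\xi_j\ge\frac q2.$$

Summing (11) over $l_k\le n<n_k$ and using (12), we therefore get

$$\liminf_kQ_{l_k}(z)\ge q+\lambda T,\qquad\text{where}\quad\lambda=\frac{\eta qb_-}{12b_+^2}.$$

Pass to a subsequence such that $x_{l_k}\rightharpoonup z'\in\Omega$, and write $b=b(z)$ and $b'=b(z')$. Then

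$$\|z-z'\|_R\le T,\qquad\rho^2-\langle z\mid z'\rangle_R\ge b'(q+\lambda T).$$

Since $\Phi(z')\le\Phi(z)=q/b$,

$$\begin{aligned}\frac{q\,b'^2}b\ \ge\ \rho^2-\|z'\|_R^2&=2\big(\rho^2-\langle z\mid z'\rangle_R\big)-qb-\|z-z'\|_R^2\\&\ge2b'(q+\lambda T)-qb-T^2.\end{aligned}$$

As $|b-b'|\le\|c\|_RT$, this implies

$$2b_-\lambda T\le T^2+\frac{q(b-b')^2}b\le T^2\Big(1+\frac{q\|c\|_R^2}b\Big).$$

The numbers $q$, $b$, and $\lambda$ do not depend on $T$, so the inequality fails for small $T$. ∎

**Proof of Theorem 9:** i): Let $B(c;\eta)\subset S$. Since $S\subset D_n$, we have $s_n(c)\ge\eta\|Rx_n\|\ge\eta\|x_n\|_R$. Thus either the orbit is constant or $\liminf_ns_n(c)>0$. In the latter case, Lemma 12 applies with $I'=\emptyset$. In both cases, the orbit converges strongly to some $z$.

By Lemma 11ii)–iii), $\sum_{\{n\,\mid\,i\in I_n\}}\omega^*_{i,n}d_{i,n}^2<+\infty$ for every $i$. Under (3), this and (4) exclude $f_i(z)>0$. Hence $z\in S$, and $z=\overline x$ by Lemma 11ii).

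ii): By Lemma 11ii)–iii) and Assumption 4ii), $\max_{i\in I_n}d_{i,n}\to0$. For $i\in I'\cap I_n$, we have $d_{i,n}=d_{S_i}(x_n)$. As the steps tend to zero, Assumption 4i) gives $d_{S_i}(x_n)\to0$ for all $i\in I'$. Hence $d_C(x_n)\to0$, where $C=\bigcap_{i\in I'}S_i$. Take $c$ and $\eta$ as in Lemma 12.

We claim that a strong cluster point exists. If $\liminf_ns_n(c)>0$, this follows from Lemma 12. Otherwise, take a subsequence with $s_{n_k}(c)\to0$ and $x_{n_k}\rightharpoonup z$. Then $z\in C$, so $c+\theta(z-c)\in S$ for some $\theta\in\,]0,1[$. Consequently,

$$0\le s_{n_k}\big(c+\theta(z-c)\big)\to\theta\big(\|z\|_R^2-\rho^2\big).$$

Thus $\|z\|_R=\rho$ and $x_{n_k}\to z$, which proves the claim.

Now let $x_{n_k}\to z$ and $i\in I$. Choose $n_k'\in[n_k,n_k+M_i-1]$ with $i\in I_{n_k'}$. Then $x_{n_k'}\to z$ and $d_{i,n_k'}\to0$, so $f_i(z)\le0$ by (4). Lemma 11ii) concludes.

iii): Put $f=\max_{j\in I}f_j$. If $\liminf_nf(x_n)>0$, there is $\tau>0$ such that $\emptyset\ne V_n\subset\{i\mid f_i(x_n)>\tau\}$ for all large $n$. This contradicts Proposition 6i). Hence some weak cluster point lies in $S$, and Lemma 11ii) applies. ∎

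**Proof of Proposition 10:** We first construct the orbit and then fit the two functions to it.

*Directions.* Let $(e_j)_{j\ge1}$ be the canonical basis of $\ell^2$. List the unit vectors

$$\cos(l\pi/2^{j+1})\,e_j+\sin(l\pi/2^{j+1})\,e_{j+1}\qquad(j\ge1,\ 0\le l<2^j)$$

as $(v_n)_{n\ge1}$, in lexicographic order of $(j,l)$. Then $v_n\rightharpoonup0$. The angles between consecutive vectors are square summable, so the numbers $\chi_n=\langle v_n\mid v_{n+1}\rangle\in\,]0,1[$ have a product $\chi>0$.

Set $w_n=v_n-\chi_nv_{n+1}$. Then $\langle v_{n+1}\mid w_n\rangle=0$ and $\langle v_n\mid w_n\rangle=\|w_n\|^2=1-\chi_n^2$. Moreover,

$$(\forall k>n)\quad\langle v_k\mid w_n\rangle\le0\quad\text{and}\quad\langle v_n\mid v_k\rangle\le\chi_n\cdots\chi_{k-1}.\tag{13}$$

Indeed, $v_n$ and $v_{n+1}$ lie on the closed quarter circle from some $e_j$ to $e_{j+1}$. If $v_k$ lies on it too, the first inequality reads $\cos(\vartheta+\varphi)\le\cos\vartheta\cos\varphi$, with $\vartheta,\varphi\in[0,\pi/2]$. Otherwise, the projection of $v_k$ onto $\operatorname{span}\{e_j,e_{j+1}\}$ is a nonnegative multiple of $e_{j+1}$, and we are back in the previous case. The second inequality follows by iterating the first.

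*Radii and heights.* For $p,h>0$, let $\Gamma_n(p,h)=(p^2+h^2)/(\chi_n^2p^2+h^2)>1$. Start from $p_1=\hat p_1=h_1=1$. Suppose that positive $p_n,\hat p_n,h_n$ are given such that $\gamma_n=\Gamma_n(p_n,h_n)$ satisfies $\gamma_np_n>\hat p_n$, as is the case for $n=1$. Set

$$\hat p_{n+1}=\gamma_n\chi_np_n>\chi_n\hat p_n,\qquad\hat h_{n+1}=\gamma_nh_n.$$

Choose $p_{n+1}\in[\chi_n\hat p_n,\hat p_{n+1}[$ and set

$$h_{n+1}=\hat h_{n+1}+\hat p_{n+1}(\hat p_{n+1}-p_{n+1})/\hat h_{n+1}.$$

Since $\Gamma_{n+1}(\hat p_{n+1},\hat h_{n+1})>1$, continuity allows us to take $p_{n+1}$ so close to $\hat p_{n+1}$ that $\Gamma_{n+1}(p_{n+1},h_{n+1})\,p_{n+1}>\hat p_{n+1}$. The recursion therefore continues.

From $p_{n+1}\ge\chi_n\hat p_n\ge\chi_np_n$ and (13), we get

$$\hat p_n\ge p_n\ge\chi,\qquad(\forall k>n)\quad p_k\ge\hat p_n\langle v_n\mid v_k\rangle.\tag{14}$$

Define $x_0=0$ and, for $n\geq1$,

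$$x_{2n-1}=(p_nv_n,h_n),\qquad x_{2n}=(\hat p_{n+1}v_{n+1},\hat h_{n+1}).$$

*The functions.* With $\nu_n=\prod_{l<n}\|w_l\|^2$, set

$$f_1(y,h)=\sup_{n\ge1}\nu_n\langle y\mid w_n\rangle.$$

This function is convex and $1$-Lipschitz. At $x_{2n-1}$, its $n$th term equals $p_n\nu_{n+1}>0$. The earlier terms are nonpositive by (13), and the later ones are at most $p_n\nu_{n+1}$. Hence $(\nu_nw_n,0)\in\partial f_1(x_{2n-1})$, and the resulting half-space is

$$H_{2n-1}=\{(y,h)\mid\langle y\mid w_n\rangle\le0\}.$$

Next, set

$$f_2(y,h)=\max\Big\{0,\ 2-\langle y\mid v_1\rangle-h,\ \sup_{k\ge2}A_k\big(\langle y\mid v_k\rangle-p_k\big)\Big\}.$$

The numbers $A_k>0$ are chosen successively, so large that the term of index $k$ exceeds all preceding terms at $x_{2k-2}$. This is possible because $\hat p_k>p_k$. By (14), all later terms are nonpositive at that point. Since $v_k\rightharpoonup0$ and $p_k\ge\chi$, $f_2$ is locally a maximum of finitely many affine functions, so it is convex and continuous. Taking the gradient of the largest term as subgradient gives

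$$H_0=\{(y,h)\mid\langle y\mid v_1\rangle+h\ge2\},\qquad H_{2n}=\{(y,h)\mid\langle y\mid v_{n+1}\rangle\le p_{n+1}\}\quad(n\ge1).$$

Note also that $(0,3)\in S_1\cap\operatorname{int}S_2$.

*The sequence is an orbit.* The point $x_1=(v_1,1)$ is the projection of $0$ onto $H_0$. For $m\ge1$, the definitions show that $x_{m+1}$ lies on the boundary of $H_m$ and that $\langle x_{m+1}\mid x_m\rangle=\|x_m\|^2$, so it lies on the boundary of $D_m$ too. Furthermore, with $\beta=h_{n+1}/\hat h_{n+1}>1$,

$$x_{2n}=\gamma_nx_{2n-1}-\gamma_np_n(w_n,0),\qquad x_{2n+1}=\beta x_{2n}-(\beta\hat p_{n+1}-p_{n+1})(v_{n+1},0).$$

These are the optimality conditions for Step ③ of Algorithm 3, and the multipliers are nonnegative. Hence $(x_m)_{m\ge0}$ is generated by Algorithm 3 as stated, and it is bounded by Lemma 11ii).

Its $\ell^2$-components tend weakly to $0$, while their norms are at least $\chi$ for $m\geq1$. It therefore has no strong cluster point. By Lemma 11ii), none of its weak cluster points lies in $S$. ∎
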